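# Telling Cause from Effect by Exploiting State Equivalence: The Sample Complexity of Entropic Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic causal inference seeks the causal direction between two categorical variables with $n$ states, assuming that the effect is a random function of the cause and of a low-entropy noise. The best published guarantee uses $O(n^2\log n)$ observations and requires bounded noise entropy. We determine the optimal sample size. Our starting point comes from model-based reinforcement learning: conditional distributions that agree up to a permutation form an equivalence class, whose observations can be pooled. The states of a cause form essentially one class, and the states of its effect do not. Under the assumptions of the earlier guarantee, we show that $\Theta(n^{3/4})$ observations are necessary and sufficient, so that most states need never be observed. For light-tailed causes, the optimal sample size is $\Theta(e^h n^{3/4})$ for every bound $h$ on the noise entropy between a universal constant and $\log n-\omega(1)$.

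## 1 Introduction

We consider a learner who observes independent copies of a pair of categorical variables and must decide which one causes the other. Every joint distribution has a functional model in both directions, so an assumption is needed. Kocaoglu et al. (2017) proposed to assume that $Y=f(X,E)$, where $f$ is a random function and the noise $E$ has small entropy.

Compton et al. (2020) proved that the direction is then identifiable when $H(E)=O(1)$, and asked how many observations this takes. Their best bound is $O(n^2\log n)$, which exceeds the number of cells in the contingency table. To our knowledge, it has not been improved, and no lower bound has been given.

We answer this question with an idea of Asadi et al. (2019). They call two state-action pairs of a Markov decision process equivalent when their transition distributions coincide after sorting, and they accelerate learning by pooling the data of each class. In a causal model, the same noise acts at every state of the cause, so these states are nearly equivalent. One can therefore learn about their common sorted distribution even when no state is observed more than four times.

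**Contributions.** (i) Under the assumptions of Compton et al. (2020), we give a test, `PooledPatterns`, that needs $O(n^{3/4})$ observations (Theorem 1). (ii) For light-tailed causes, we give a test without tuning parameters, `PooledMoments`, that needs $O(e^hn^{3/4})$ observations for every noise of entropy at most $h$, provided $e^h=o(n)$ (Theorem 2). (iii) We prove that every decision rule needs $\Omega(e^hn^{3/4})$ observations (Theorem 3). Both tests are thus optimal up to constants.

**Related Work.** The closest work is Compton et al. (2020). Their $O(n^2\log n)$ bound is attained by comparing conditional entropies. For the rule based on minimum-entropy couplings, they obtain $O(n^8\log^5n)$ when the law of $X$ is drawn uniformly from the simplex. Compton et al. (2022) extend identifiability from the exact joint law to $H(E)=o(\log\log n)$. We keep the generative model of these papers, but allow any decision rule.

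Figueiredo and Oliveira (2023) already used conditional distributions that are permutations of each other as a sign of causal direction, and proved generic identifiability. Our concern is the regime where no individual conditional distribution can be estimated. In that regime the confidence sets of Asadi et al. (2019) for unknown permutations do not suffice either, since their radius is an average of individual radii. We keep their equivalence relation and their pooling principle, and change the quantities that are pooled.

Several tools are borrowed. Testing identities between collision moments follows Batu and Canonne (2017), and lower bounds by moment matching follow Raskhodnikova et al. (2009). Lemma 2 uses a stable, four-sample version of the fact that consistent random partitions of product form obey the Ewens formula (see Gnedin and Pitman, 2005). Our lower bound uses the direction-symmetric Dirichlet prior of Heckerman et al. (1995) and its polynomial spectral decomposition (see Khare and Zhou, 2009). It also uses the Charlier–Parseval method (Zacharovas and Hwang, 2010), with a complex Gaussian estimate in the spirit of Han and Niles-Weed (2024).

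## 2 Model and Equivalence Classes

### 2.1 The Causal Direction Problem

Let $X\sim p$ take values in $[n]$, and let $E\sim q$ be independent of $X$, with finite support of any size. The values $f(x,u)$ are drawn independently and uniformly from $[n]$, once and for all, and $Y=f(X,E)$.

The learner knows $n$. It receives $N$ independent copies of either $(X,Y)$ or $(Y,X)$, and must name the coordinate that is the cause. Error probabilities are taken over $f$, the observations, and any internal randomness. Logarithms are natural.

For a set $\mathcal P$ of laws, let $N^\star(\mathcal P,h,\delta)$ be the least $N$ for which some rule errs with probability at most $\delta$, in both orientations, for all $p\in\mathcal P$ and all $q$ with $H(q)\le h$.

Write $a_x=np_x$, and let $\langle\cdot\rangle$ denote the average over the $n$ states. We study two sets:
$$
\mathcal U_d=\big\{p:\ \#\{x:d\le a_x\le 1/d\}\ge dn\big\},\qquad
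\mathcal L_B=\big\{p:\ \langle e^{a/B}\rangle\le2\big\}.
$$
The first is Assumption 1 of Compton et al. (2020), with its two constants merged. It places no condition on the remaining states. For suitable $B$, the second contains all laws with a given bound on $\max p/\min p$ and, with probability tending to one, a uniform draw from the simplex.

### 2.2 Profiles and Equivalence

**Definition 1** (after Asadi et al., 2019). The *profile* of a distribution is its vector of probabilities in non-increasing order. Two states are *equivalent* if their conditional distributions have the same profile.

Given $f$, let $R_{xy}=\mathbb P(Y=y\mid X=x)$. If $f(x,\cdot)$ is injective, then $R_{x\cdot}$ has the profile of $q$. In general, some noise values are merged. We measure the effect through the power sums
$$
Q_j=\sum_uq_u^j,\qquad S_j(x)=\sum_yR_{xy}^j,\qquad r_j=\mathbb E\,S_j(x),
$$
which depend only on profiles.

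**Lemma 1** (The states of the cause nearly form one class). *We have $Q_2\ge e^{-H(q)}$ and $Q_2Q_iQ_j\le Q_{i+j}\le Q_iQ_j$ for all $i,j\ge1$. If $nQ_2\ge1$, then*
$$
r_j=Q_j\Big(1+O_j\big(\tfrac1{nQ_2}\big)\Big),\qquad \operatorname{Var}S_2(x)\le\tfrac2n\min(Q_2,1-Q_2)^2 .
$$

The proof is in Appendix A. The states of the effect behave differently. Each receives a random collection of pairs $(x,u)$, so their profiles fluctuate.

## 3 Equivalence-Aware Tests

**Notations.** A *line* is a row or a column of the $n\times n$ table of counts. Each test computes one score from the rows and one from the columns. In the analysis, rows are indexed by $X$. We write $M_j=\langle a^j\rangle$ and $\operatorname{Cov}(g,g')=\langle gg'\rangle-\langle g\rangle\langle g'\rangle$. Falling and rising factorials are $(k)_j$ and $k^{(j)}$.

We use subsamples of Poisson size with mean $\lambda n$. Given $f$, their cell counts are independent Poisson variables with means $\lambda W_{xy}$, where $W_{xy}=a_xR_{xy}$. The subsamples will have total mean at most $N/2$, so they can be drawn with probability $1-o(1)$. A score with a zero denominator is set to $+\infty$.

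### 3.1 Case 1: Bounded Noise Entropy

The *pattern* of a line is the sorted list $\pi=(\pi_1,\dots,\pi_l)$ of its nonzero counts. Let $|\pi|=\sum_i\pi_i$, and let $\operatorname{aut}(\pi)$ be the number of permutations of the $l$ positions that preserve $\pi$. If $N_\pi$ lines have pattern $\pi$, put
$$
Z_\pi=\frac{N_\pi}{n}\operatorname{aut}(\pi)\prod_i\pi_i!\,,\qquad
D(Z)=\max_{1\le|\pi|\le4}\Big|\frac{Z_\pi}{\prod_iZ_{(\pi_i)}}-1\Big| .
$$

**Algorithm 1** (`PooledPatterns`, with parameter $K$).

1. Draw one subsample with $\lambda=Kn^{-1/4}$.
2. If exactly one coordinate indexes a line with at least five nonzero cells, declare it the cause.
3. Otherwise, declare the coordinate whose lines have the larger score $D(Z)$ the cause.

Let $m_\pi$ be the probability, averaged over $f$, that the equalities among $|\pi|$ draws from $R_{x\cdot}$ induce a specified set partition with block sizes $\pi$. For rows,
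$$
\mathbb EZ_\pi=\big\langle(\lambda a)^{|\pi|}e^{-\lambda a}\big\rangle\,m_\pi. \tag{1}
$$
Thus $p$ enters only through $|\pi|$, and the rest is determined by the shared profile. This forces a positive score.

**Lemma 2.** *For every $h$ there is $\eta>0$ such that, for all large $n$, all $q$ with $H(q)\le h$, and all $T_1,\dots,T_4>0$, the array $z_\pi=T_{|\pi|}m_\pi$ satisfies $D(z)\ge\eta$.*

**Theorem 1.** *For all $d,h,\delta>0$ there is $K$ such that, for all large $n$, `PooledPatterns` with $N\ge2Kn^{3/4}$ errs with probability at most $\delta$ whenever $p\in\mathcal U_d$ and $H(q)\le h$.*

Both results are proved in Appendix B.

### 3.2 Case 2: Growing Noise Entropy

When $h$ is large, a line may hold many observations, and we pool power sums instead of patterns. For a line, let $s_j$ be the sum of the $j$th powers of its entries in $W$. Given $f$, an unbiased estimate of $s_j$ is
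$$
\hat s_j=\lambda^{-j}\sum_{\text{cells}}(\text{count})_j .
$$
Let $\mathcal I=\{(1,1),(1,2),(2,2),(1,3)\}$.

**Algorithm 2** (`PooledMoments`).

1. Draw three independent subsamples with $\lambda=N/(6n)$, giving estimates $\hat s_j^{(1)},\hat s_j^{(2)},\hat s_j^{(3)}$.
2. For each coordinate, average over its lines to compute
$$
\hat\mu_j=\langle\hat s_j^{(1)}\rangle,\qquad \hat C_{ij}=\operatorname{Cov}(\hat s_i^{(1)},\hat s_j^{(2)}),\qquad \hat C_{111}=\Big\langle\prod_{t=1}^3(\hat s_1^{(t)}-1)\Big\rangle .
$$
3. Declare as the cause the coordinate with the larger score
$$
\max\Big\{\max_{(i,j)\in\mathcal I}\Big|\frac{\hat C_{ij}}{\hat\mu_{i+j}}-1\Big|,\ \frac{|\hat C_{111}-\hat\mu_3|}{\hat\mu_2}\Big\}.
$$

If all rows had exactly the profile of $q$, they would satisfy $s_j=a^jQ_j$. The next lemma bounds the score of such a class from below, uniformly in $q$.

**Lemma 3.** *For every $B$ there is $\eta>0$ such that, for all $p\in\mathcal L_B$ and all $q$, at least one of the following five numbers is at least $\eta$:*
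$$
\Big|\frac{Q_iQ_j\operatorname{Cov}(a^i,a^j)}{M_{i+j}Q_{i+j}}-1\Big|\quad\big((i,j)\in\mathcal I\big),\qquad
\frac{|\langle(a-1)^3\rangle-M_3Q_3|}{M_2Q_2}.
$$

**Theorem 2.** *For all $B,\delta>0$ there is $K$ with the following property. If $h=h_n$ satisfies $e^h=o(n)$, then for all large $n$, `PooledMoments` with $N\ge6Ke^hn^{3/4}$ errs with probability at most $\delta$ whenever $p\in\mathcal L_B$ and $H(q)\le h$.*

The proofs are in Appendix C.

## 4 A Matching Lower Bound

Consider a reference model in which the joint law is Dirichlet on the $n^2$ cells, with all parameters equal to $\theta/n$. It is symmetric in the two coordinates. Its row masses are $\mathrm{Dir}(\theta,\dots,\theta)$. Independently of them, its normalized rows are i.i.d. with law $\Pi=\mathrm{Dir}(\theta/n,\dots,\theta/n)$.

We give the causal model the same row masses. The remaining difference is that its rows come from one profile, while each reference row draws its own.

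Let $\mathsf P_j$ be the law on $[n]^j$ of $j$ draws from $R_{x\cdot}$, averaged over $f$. Let $\mathsf D_j$ be the corresponding law for a row drawn from $\Pi$.

**Proposition 1** (One profile imitates a random profile). *There are universal constants $\theta_0,c_1,C_1>0$ with the following property. For each $\theta\ge\theta_0$ there are a finitely supported $q$ with $H(q)\le\log\theta+2$ and an integer $L\ge c_1\theta$ such that*
$$
\chi^2(\mathsf P_j\,\|\,\mathsf D_j)\le C_1\,(j)_4/\theta^4\qquad\text{for all }n\ge2\text{ and }j\le L .
$$

**Theorem 3.** *There is a universal $h_0$ such that, for each $\delta\in(0,1/2)$, some $c>0$ satisfies*
$$
N^\star(\mathcal U_{1/2}\cap\mathcal L_3,\,h,\,\delta)\ge c\,e^hn^{3/4}
$$
*for all large $n$ and all $h\ge h_0$.*

The proofs are in Appendix D. Together, the three theorems give the following.

**Corollary 1.** *Fix $\delta\in(0,1/2)$, $d\in(0,1/2]$ and $B\ge3$. Then*

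- *$N^\star(\mathcal U_d,h,\delta)=\Theta(n^{3/4})$ for every constant $h\ge h_0$;*
- *$N^\star(\mathcal L_B,h,\delta)=\Theta(e^hn^{3/4})$ for $h_0\le h\le\log n-\omega(1)$.*

**Remark 1.** In the hard instances, three observations of a state are distributed exactly as in the symmetric model. Evidence of direction first appears when some states are observed four times, which explains the exponent $3/4$.

## 5 Conclusion

Pooling the observations of equivalent states reduces the sample size for entropic causal identification from $O(n^2\log n)$ to the optimal $\Theta(n^{3/4})$. For light-tailed causes, it also gives the optimal dependence on the noise entropy.

Our tests rely on $f$ being uniform, as the model assumes, and on $n$ being known. We have not optimized the dependence on $\delta$. The rate remains open for growing entropy with arbitrary $p\in\mathcal U_d$, and for $h\ge\log n-O(1)$. The lower bound applies to the minimum-entropy-coupling rule, but we prove no new upper bound for that rule.

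## Appendix A. Proof of Lemma 1

We have $Q_j=\mathbb E\,q_E^{\,j-1}$. Jensen's inequality gives $Q_2\ge e^{-H(q)}$. Chebyshev's association inequality, applied to $q_E$, $q_E^{i-1}$ and $q_E^{j-1}$, gives $Q_{i+j}\ge Q_2Q_iQ_j$. Expanding the product gives $Q_{i+j}\le Q_iQ_j$.

The number $r_j$ is the probability that $j$ draws of the noise produce the same output. Partition the draws according to their noise values. The one-block partition contributes $Q_j$. A partition with block sizes $\pi_1,\dots,\pi_l$ contributes at most
$$
n^{1-l}\prod_iQ_{\pi_i}\le Q_j(nQ_2)^{1-l}.
$$

Finally,
$$
S_2(x)=Q_2+2\sum_{u<u'}q_uq_{u'}\mathbf 1\{f(x,u)=f(x,u')\}.
$$
The indicators are pairwise independent, so the variance is at most $\frac2n\sum_{u\ne u'}q_u^2q_{u'}^2$. This sum is at most $Q_2^2$, and also at most $(\sum_{u\ne u'}q_uq_{u'})^2=(1-Q_2)^2$. ∎

## Appendix B. Analysis of `PooledPatterns`

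### B.1 Proof of Lemma 2

Suppose that $D(z)<\eta$ with $\eta$ small. Write $\approx$ for equality up to a factor $1+O_h(\eta)$. Multiplying each $z_\pi$ by $c^{|\pi|}$ preserves the hypotheses, so we may assume $z_1=z_2=:\theta$. Then
$$
\theta\approx z_{11}/z_2=m_{11}/m_2\le e^h .
$$
In particular $m_{11}>0$, so $Q_2<1$.

Adding one more draw gives the identities
$$
m_2=m_3+m_{21},\quad m_{11}=2m_{21}+m_{111},\quad m_3=m_4+m_{31},\quad m_{21}=m_{31}+m_{22}+m_{211}.
$$
The first two yield $\theta\approx(2\theta^2+\theta^3)/(z_3+\theta^2)$. Since $\theta=O_h(1)$, we get $z_3\approx2\theta$. The last two then yield $2/\theta\approx(z_4+2\theta^2)/(3\theta^2+\theta^3)$, so $z_4\approx6\theta$.

Among four draws, let $A$ be the event that the first two agree, and $A'$ the event that the last two agree. Their odds ratio is
$$
\Omega=\frac{(m_4+m_{22})(2m_{22}+4m_{211}+m_{1111})}{(2m_{31}+m_{211})^2}
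\approx\frac{(6+\theta)(2+4\theta+\theta^2)}{\theta(4+\theta)^2}\ge1+\frac1{2\theta}.
$$

The shared profile, however, makes $A$ and $A'$ almost independent. By Lemma 1, their covariance is $\Gamma=\operatorname{Var}S_2(x)\le2(1-Q_2)^2/n$. Also $r_2\ge e^{-h}$ and $1-r_2=(1-1/n)(1-Q_2)$. Hence
$$
\Omega=1+\frac{\Gamma}{(r_2(1-r_2)-\Gamma)^2}=1+O_h(1/n).
$$
This is a contradiction for small $\eta$ and large $n$. ∎

### B.2 Proof of Theorem 1

Constants may depend on $d,h,\delta$, but not on $K$. We take $K$ large and then $n$ large. Note that $n\lambda^j\ge K^4$ for $j\le4$. Over the joint randomness of $f$ and the subsample, the rows are independent, and each has exchangeable entries.

**Rows.** Each $N_\pi$ is a sum of independent indicators. With probability at least $1-\delta/3$, the subsample has size at most $2\lambda n$ and
$$
|N_\pi-\mathbb EN_\pi|\le C\sqrt{\mathbb EN_\pi}\qquad\text{for all }|\pi|\le4 .
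$$
Work on this event. Since $p\in\mathcal U_d$ and $m_j\ge Q_j\ge e^{-3h}$, equation (1) gives $N_{(j)}\ge cn\lambda^j$ for $j\le4$.

Let $\eta\le1$ be as in Lemma 2, and suppose that the row score is below $\eta/2$. Then $N_\pi\ge c'K^4$ for every $|\pi|\le4$, so $Z_\pi=(1+O(K^{-2}))\mathbb EZ_\pi$. This gives $D(\mathbb EZ)<\eta$, contradicting (1) and Lemma 2. The row score is therefore at least $\eta/2$.

**Columns.** Condition on the row patterns, which determine the event above. Each row now places its nonzero cells in distinct uniformly random columns, independently of the other rows. Some column receives five cells with probability at most $(2\lambda n)^5n^{-4}=o(1)$. Outside this event, step 2 is correct if some row has at least five nonzero cells, and is skipped otherwise.

Assume then that each row has at most four nonzero cells. Let $b_j$ be the number of cells with count $j$, so that $cn\lambda^j\le b_j\le2\lambda n$ for $j\le 4$. Fix $\pi=(\pi_1,\dots,\pi_l)$ with $|\pi|\le4$. Let $F$ count the ordered tuples of cells, from distinct rows and with counts $\pi_1,\dots,\pi_l$, that fall in a common column. Then
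$$
\mathbb EF=(1+O(K^{-4}))\,n^{1-l}\prod_ib_{\pi_i}\ge c'K^4 .
$$

The events for two tuples that share at most one row are independent. Now fix a tuple and the placement of its rows. For each proper subset $I$ of the positions, there are $O(\prod_{i\in I}b_{\pi_i})$ tuples that use new rows exactly at the positions in $I$. Each falls in a common column with probability at most $n^{-|I|}$. Since $b_j\le n$, we obtain $\operatorname{Var}F=O(\mathbb EF)$.

For columns, $\operatorname{aut}(\pi)N_\pi$ counts those tuples that are alone in their column. Given that a tuple falls in a common column, another cell joins it with probability at most $2\lambda$. By the inequalities of Chebyshev and Markov, with probability at least $1-\delta/3$,
$$
Z_\pi=(1+O(K^{-2}))\prod_i\frac{\pi_i!\,b_{\pi_i}}n\qquad\text{for all }|\pi|\le4 .
$$
The column score is then $O(K^{-2})$, which is below $\eta/2$. ∎

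## Appendix C. Analysis of `PooledMoments`

### C.1 Proof of Lemma 3

Let $v,v_3,v_4$ be the second, third and fourth central moments of $a$. Then $v=O_B(1)$, and
$$
\operatorname{Cov}(a,a^2)=2v+v_3,\quad \operatorname{Cov}(a^2,a^2)=4v+4v_3+v_4-v^2,\quad \operatorname{Cov}(a,a^3)=3v+3v_3+v_4 .
$$
Suppose that all five numbers are below a small $\eta$. Write $\approx$ for equality up to a factor $1+O_B(\eta)$.

The pair $(1,1)$ gives $Q_2\approx v/(1+v)$, so $v>0$. The pair $(1,2)$ gives $M_3Q_3\approx v(2v+v_3)/(1+v)$. The fifth condition gives $v_3=M_3Q_3+O(\eta v)$. Solving these relations, we find $v_3=2v^2+O(\eta v)$. Hence $M_3=1+3v+v_3\approx(1+v)(1+2v)$, and
$$
\frac{Q_3}{Q_2^2}\approx1+\frac1{1+2v}.
$$

By Cauchy–Schwarz, $v_4\ge v_3^2/v=4v^3+O(\eta v)$. The pairs $(2,2)$ and $(1,3)$ therefore give
$$
\frac{Q_3}{Q_2^2}\approx1+\frac{v+v_3-v^2}{3v+3v_3+v_4}\le1+\frac{1+v}{3+6v+4v^2}+O(\eta)\le1+\frac1{2(1+2v)}+O(\eta).
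$$
Since $v$ is bounded, the last two displays contradict each other for small $\eta$. ∎

### C.2 Proof of Theorem 2

Fix $K\ge1$ and let $n\to\infty$. Put $\tau=n^{1/4}/K$, so that $1/\lambda\le\tau Q_2$. All estimates are uniform in $p$ and $q$, and constants do not depend on $K$. We have $nQ_2\to\infty$, $\max_xa_x\lesssim\log n$, and $1\le M_j\lesssim1$ for each fixed $j$.

Define the population quantities
$$
\mu_j=\langle s_j\rangle,\qquad C_{ij}=\operatorname{Cov}(s_i,s_j),\qquad C_{111}=\langle(s_1-1)^3\rangle .
$$
The value of $\mu_j$ is the same for rows and columns. Whenever $J$ appears, $i,j\ge1$ and $J=i+j\le4$.

**Step 1: Scales.** Let $V_j=\sum_{l=1}^jQ_{2j-l}(\tau Q_2)^l$. We claim that
$$
Q_{2i}Q_{2j}\le n^{1/2}Q_J^2,\qquad Q_{2i}V_j\lesssim n^{3/4}Q_J^2,\qquad V_iV_j+V_J\lesssim nK^{-4}Q_J^2. \tag{2}
$$
Lemma 1 gives $V_j\lesssim\tau^jQ_{2j}$. This settles the term $V_J$ and the cases $i=j$.

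For the other cases, use $Q_3\ge Q_2^2$, $Q_4\ge Q_2Q_3$, $Q_2\ge1/n$, and the fact that $Q_j^{1/j}$ is non-increasing. These imply
$$
Q_2Q_4\le n^{1/3}Q_3^2,\qquad Q_2Q_6\le n^{1/2}Q_4^2,\qquad Q_2^2Q_5\le n^{1/4}Q_4^2 .
$$
They also imply $Q_2V_2\lesssim\tau^2Q_3^2$ and $Q_2V_3\le(\tau n^{1/4}+\tau^2+\tau^3)Q_4^2\lesssim\tau^3Q_4^2$. Since $V_1=\tau Q_2$, claim (2) follows.

**Step 2: Moments.** For fixed $j$ and $l$, both rows and columns satisfy
$$
\mathbb E\langle s_j^l\rangle\lesssim Q_j^l. \tag{3}
$$
Indeed, a column has independent entries. Its $l$th moment is therefore at most the sum, over set partitions of $[l]$, of the products $\prod_bM_{j|b|}r_{j|b|}$ over the blocks $b$. Each product is $O(Q_j^l)$ by Lemma 1.

For a row, we have $\mathbb E\prod_yR_{xy}^{k_y}\le\prod_y\mathbb ER_{xy}^{k_y}$. To see this, expand the left side: terms that send one noise value to two columns vanish, and the other terms factorize. The same partition argument then gives (3). It also gives $\operatorname{Var}S_j(x)\le r_{2j}$.

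Averaging over the independent rows, we obtain
$$
\mu_J=M_JQ_J+o_P(Q_J). \tag{4}
$$

**Step 3: Columns.** Let $\xi_j(x)\in\mathbb R^n$ be the vector $(W_{xy}^j)_y$ with its mean coordinate subtracted. Then
$$
C_{ij}=\frac1n\sum_{x,x'}\xi_i(x)\cdot\xi_j(x').
$$
By (3), the terms with $x=x'$ contribute $\mu_J-O_P(Q_iQ_j/n)=\mu_J+o_P(Q_J)$.

For $x\ne x'$, the two vectors are independent and exchangeable, with coordinate sum zero. Their inner product has mean zero and second moment $\mathbb E\|\xi_i(x)\|^2\,\mathbb E\|\xi_j(x')\|^2/(n-1)$. Different unordered pairs are uncorrelated. The remaining contribution thus has variance $O(Q_{2i}Q_{2j}/n)=o(Q_J^2)$, by (2). The same expansion gives $\mathbb EC_{ii}\lesssim Q_{2i}$ for $i\le3$.

For $\iota=(x,u)$, put $\omega_\iota=a_xq_u$ and $\zeta_\iota(y)=\mathbf 1\{f(\iota)=y\}-1/n$. Then $s_1(y)-1=\sum_\iota\omega_\iota\zeta_\iota(y)$ and $\sum_\iota\omega_\iota^j=nM_jQ_j$.

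The sum $\sum_y\zeta_\iota\zeta_{\iota'}\zeta_{\iota''}$ equals $(1-1/n)(1-2/n)$ if the three indices coincide. Otherwise it is centered, with variance at most $1/n$ for two distinct indices and at most $1/n^2$ for three. Sums with different index sets are uncorrelated. So $C_{111}$ has mean $(1+o(1))M_3Q_3$ and variance $O((Q_2Q_4+Q_2^3)/n)$. For columns, we have shown that
$$
C_{ij}=\mu_J+o_P(Q_J),\qquad C_{111}=\mu_3+o_P(Q_2). \tag{5}
$$

**Step 4: Rows.** Here $s_1=a$, so $C_{11}=v:=\langle(a-1)^2\rangle$ and $C_{111}=\langle(a-1)^3\rangle$. Assume for now that $v\le4M_2Q_2$.

Write $s_j=r_ja^j+g_j$, where $g_j(x)=a_x^j(S_j(x)-r_j)$. These errors are centered and independent across rows. They satisfy
$$
g_1=0,\qquad \mathbb E\langle g_2^2\rangle\lesssim Q_2^2/n=o(Q_4),\qquad \mathbb E\langle g_3^2\rangle\lesssim Q_6 .
$$
For $i\le3$, we also have
$$
r_i^2\operatorname{Cov}(a^i,a^i)\lesssim Q_i^2\,v\log^4n\lesssim Q_{2i}\log^4n .
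$$
Thus $\operatorname{Cov}(r_ia^i,g_j)$ is centered, with variance at most $(\log n)^{O(1)}Q_{2i}Q_{2j}/n=o(Q_J^2)$. For rows, it follows that
$$
C_{ij}=(1+o(1))\,Q_iQ_j\operatorname{Cov}(a^i,a^j)+o_P(Q_J). \tag{6}
$$

In the situations of both Step 3 and Step 4, with probability $1-o(1)$,
$$
C_{ii}\le n^{1/20}Q_{2i}\qquad(i\le3). \tag{7}
$$

**Step 5: Sampling errors.** Given $f$, the errors $z_j^{(t)}=\hat s_j^{(t)}-s_j$ are centered, and independent across subsamples and across parallel lines. For $G\sim\mathrm{Poi}(w)$, the variance of $(G)_j$ is $\sum_{l=1}^j\binom jl^2l!\,w^{2j-l}$. The conditional variance $\beta_j$ of $z_j^{(t)}$ therefore satisfies
$$
\beta_j\lesssim\sum_{l=1}^js_{2j-l}\lambda^{-l}.
$$
By (3), $\mathbb E\langle\beta_j^l\rangle\lesssim V_j^l$ for each fixed $l$. Markov's inequality with $l=40$ shows that, with probability $1-o(1)$, every line has $\beta_j\le n^{1/20}V_j$ for $j\le4$, and $s_1\le n^{1/20}$.

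Now decompose
$$
\hat C_{ij}-C_{ij}=\operatorname{Cov}(s_i,z_j^{(2)})+\operatorname{Cov}(z_i^{(1)},s_j)+\operatorname{Cov}(z_i^{(1)},z_j^{(2)}). \tag{8}
$$
The first term has conditional variance at most $C_{ii}\max\beta_j/n$, which is $o(Q_J^2)$ by (2) and (7). The second term is handled in the same way. The third has second moment $O(V_iV_j/n)=O(K^{-4}Q_J^2)$. Likewise, $\hat\mu_J-\mu_J$ has second moment $O(V_J/n)=O(K^{-4}Q_J^2)$.

Finally, $\hat C_{111}$ is conditionally unbiased for $C_{111}$. Its conditional variance is
$$
\frac1n\Big\langle\big((s_1-1)^2+\beta_1\big)^3-(s_1-1)^6\Big\rangle
\lesssim\frac1n\big\langle(s_1-1)^4\beta_1+\beta_1^3\big\rangle\lesssim n^{-1/10}Q_2^2 .
$$

**Step 6: Comparing the scores.** With probability at least $1-\delta/2$, the sampling errors of $\hat C_{ij}$ and $\hat\mu_J$ are $O_\delta(K^{-2}Q_J)$, and that of $\hat C_{111}$ is $O_\delta(K^{-2}Q_2)$. By (4) and (5), the column score is then $O_\delta(K^{-2})$, outside an event of probability $o(1)$. By (4), (6) and Lemma 3, the row score is at least $\eta/2$ once $K$ is large, where we take $\eta\le1$.

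It remains to treat rows with $v>4M_2Q_2$. For $i=j=1$, the first two terms of (8) have conditional variance at most $n^{-19/20}v\tau Q_2$. The third has second moment $O(\tau^2Q_2^2/n)$. Both bounds are $o(v^2)$, so $\hat C_{11}=(1+o_P(1))v$. The row score is then at least $1$.

In either case, the rows have the larger score when $K$ is large enough in terms of $B$ and $\delta$. ∎

## Appendix D. Proof of the Lower Bound

### D.1 Proof of Proposition 1

Asymptotic notation here refers to $\theta\to\infty$.

**Step 1: The profile.** Let $\Lambda(dw)=\theta e^{-w}dw/w$ on $(0,\infty)$. For $u=1,2,\dots$, define $w_u$ by $\Lambda(w_u,\infty)=u$, and keep the finitely many points with $w_u\ge1/\theta$. Put
$$
\Delta(t)=\Lambda(t,\infty)-\#\{u:w_u>t\}\ge0 .
$$
We have $\Delta(t)\le1+\theta\log(1/(\theta t))$ for $t<1/\theta$. We also have $\Delta(t)\le1$ for $t\ge1/\theta$, and $\Delta(t)\le\theta e^{-t}$ for $t\ge1$. Hence
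$$
\int_0^\infty e^{t/4}\Delta(t)\,dt=O(\theta^{1/4}),\qquad \sum_uw_u^k=\theta(k-1)!+O(\log^3\theta)\quad(k=1,2,3). \tag{9}
$$

Move the points lying in $[1,2]$ by the map $w\mapsto w+\alpha_0+\alpha_1w+\alpha_2w^2$, leave the others fixed, and call the resulting points $w_u'$. At $\alpha=0$, the Jacobian of
$$
\alpha\mapsto\Big(\frac1{k\theta}\sum_u(w'_u)^k\Big)_{k=1,2,3}
$$
converges to the Gram matrix of $1,w,w^2$ for the measure $e^{-w}dw/w$ on $[1,2]$. This matrix is positive definite, and the second derivatives are uniformly bounded near $0$. By (9) and the inverse function theorem, some $\alpha=O(\theta^{-1}\log^3\theta)$ makes $q_u=w'_u/\theta$ satisfy
$$
Q_1=1,\qquad Q_2=\frac1{\theta+1},\qquad Q_3=\frac2{(\theta+1)(\theta+2)}. \tag{10}
$$
Since $-w\log w\le\sqrt w$ and $\Delta\ge0$,
$$
H(q)\le\log\theta+\frac1\theta\int\sqrt w\,d\Lambda+o(1)=\log\theta+\sqrt\pi+o(1)\le\log\theta+2 .
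$$

The law $\mathsf P_j$ arises by partitioning $j$ draws from $q$ according to their values, and giving the blocks independent uniform labels in $[n]$. By the Pólya urn representation, $\mathsf D_j$ arises in the same way from the Ewens partition with parameter $\theta$. Equation (10) says that the two partition laws coincide for $j\le3$. Thus $\mathsf P_j=\mathsf D_j$ for $j\le3$.

**Step 2: Bounded divergence at some $L\ge c_1\theta$.** Define $\varepsilon>0$ by $\varepsilon(1+\varepsilon)=1/64$. Give the points independent counts with laws $\mathrm{Poi}(\varepsilon w'_u)$. Let $\mathsf A$ be the law of $(K_i)_{i\ge1}$, where $K_i$ is the number of points with count $i$. Let $\mathsf B$ be the law under which the $K_i$ are independent Poisson variables with means
$$
\nu_i=\frac\theta i\Big(\frac\varepsilon{1+\varepsilon}\Big)^i=\int e^{-\varepsilon w}\frac{(\varepsilon w)^i}{i!}\,d\Lambda(w).
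$$
Conditionally on $\sum_iiK_i=j$, these are the laws of the block sizes of the two partitions in Step 1.

Define the vector $U(w)\in\ell^2$ by
$$
U_i(w)=\frac{e^{-\varepsilon w}(\varepsilon w)^i}{i!\sqrt{\nu_i}}=\sqrt{\frac i\theta}\;e^{-\varepsilon w}\frac{(w/8)^i}{i!}.
$$
Bounding $\ell^2$ norms by $\ell^1$ norms gives
$$
\|U(w)\|\le\theta^{-1/2}\,\frac w8\,e^{w/8},\qquad \|U'(w)\|\le\theta^{-1/2}e^{w/4}.
$$
Set
$$
b=\sum_uU(w'_u)-(\sqrt{\nu_i})_i,\qquad \Sigma=\sum_uU(w'_u)U(w'_u)^{\top}.
$$
Before the points are moved, $b=-\int U'(t)\Delta(t)\,dt$, whose norm is $O(\theta^{-1/4})$ by (9). Also, $\operatorname{tr}\Sigma\le\frac1{64}\int_0^\infty we^{-3w/4}dw=\frac1{36}$. Moving $O(\theta)$ points by $O(\theta^{-1}\log^3\theta)$ changes both quantities by $o(1)$. So $\|b\|\le1$ and $\operatorname{tr}\Sigma\le1/2$.

Restrict for the moment to finitely many coordinates $i$, and put
$$
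\Phi(g)=\mathbb E_{\mathsf A}\prod_i\Big(1+\frac{g_i}{\sqrt{\nu_i}}\Big)^{K_i}e^{-\sqrt{\nu_i}\,g_i}
=e^{-\sum_i\sqrt{\nu_i}\,g_i}\prod_u\big(1+U(w'_u)\cdot g\big).
$$
The product inside the expectation is the generating function $\sum_kc_k(K)g^k/\sqrt{k!}$, over multi-indices $k$, of the Charlier polynomials $c_k$. These form an orthonormal basis of $L^2(\mathsf B)$. The monomials $g^k/\sqrt{k!}$ are orthonormal for a standard complex Gaussian vector $g$. Parseval's identity and the inequality $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ therefore give
$$
1+\chi^2(\mathsf A\|\mathsf B)=\mathbb E|\Phi(g)|^2
\le\mathbb E\,e^{2\operatorname{Re}(b\cdot g)+g^*\Sigma g}
=\frac{e^{b^\top(I-\Sigma)^{-1}b}}{\det(I-\Sigma)}\le2e^2 .
$$
The divergence of the full laws is the supremum over such finite marginals, so it obeys the same bound.

Let $\mathsf A(j)$ and $\mathsf B(j)$ be the probabilities that $\sum_iiK_i=j$. Conditioning on this total and applying data processing, we get
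$$
\sum_j\frac{\mathsf A(j)^2}{\mathsf B(j)}\big(1+\chi^2(\mathsf P_j\|\mathsf D_j)\big)\le2e^2 .
$$
The same inequality holds with the divergence between the two partition laws, which dominates $\chi^2(\mathsf P_j\|\mathsf D_j)$ and does not depend on $n$.

Under $\mathsf A$, the total is $\mathrm{Poi}(\varepsilon\theta)$, so it is at least $\varepsilon\theta/2$ with probability at least $1/2$. By Cauchy–Schwarz, $\sum_{j\ge\varepsilon\theta/2}\mathsf A(j)^2/\mathsf B(j)\ge1/4$. Hence some $L\ge\varepsilon\theta/2$ satisfies $\chi^2(\mathsf P_L\|\mathsf D_L)\le8e^2$ for all $n$.

**Step 3: Fewer draws.** For $w,w'$ in the probability simplex on $[n]$, define
$$
\mathcal K_j(w,w')=\sum_{y\in[n]^j}\frac{\prod_{t=1}^jw_{y_t}w'_{y_t}}{\mathsf D_j(y)} .
$$
The associated operator on $L^2(\Pi)$ is self-adjoint. It takes the posterior mean given $j$ draws, and then averages over draws from $w$. Let $(n_y)$ be the multinomial counts of these draws. A monomial $w^k$ of degree $l$ is mapped to
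$$
\frac{\mathbb E_w\prod_y(\theta/n+n_y)^{(k_y)}}{(\theta+j)^{(l)}}=\gamma_l(j)\,w^k+\text{terms of lower degree},
\qquad\gamma_l(j)=\frac{(j)_l}{(\theta+j)^{(l)}} .
$$
The orthogonal polynomials of degree $l$ are therefore eigenfunctions with eigenvalue $\gamma_l(j)$. Let $(\phi_{l,i})_i$ be an orthonormal basis of them.

Expand the polynomial $\mathcal K_j$ in this basis, and integrate both arguments against the law of $R_{x\cdot}$. This gives
$$
\chi^2(\mathsf P_j\|\mathsf D_j)=\sum_{l=1}^j\gamma_l(j)\,\kappa_l,\qquad\kappa_l=\sum_i\big(\mathbb E\,\phi_{l,i}(R_{x\cdot})\big)^2\ge0 .
$$
Since $\mathsf P_3=\mathsf D_3$, we have $\kappa_1=\kappa_2=\kappa_3=0$.

Each factor $(j-t)/(\theta+j+t)$ of $\gamma_l(j)$ increases with $j$. For $4\le l\le j\le L$, it follows that $\gamma_l(j)/\gamma_l(L)\le\gamma_4(j)/\gamma_4(L)$. Moreover, $\gamma_4(L)$ is bounded below by a universal constant. Thus
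$$
\chi^2(\mathsf P_j\|\mathsf D_j)\le8e^2\,\frac{\gamma_4(j)}{\gamma_4(L)}\le C_1\frac{(j)_4}{\theta^4}.\qquad∎
$$

### D.2 Proof of Theorem 3

Take $\theta=e^{h-2}$, take $q$ from Proposition 1, and draw $p\sim\mathrm{Dir}(\theta,\dots,\theta)$.

We first check that $p$ is admissible. We can write $a_x=G_x/\langle G\rangle$, where the $G_x$ are i.i.d. Gamma variables with mean $1$ and variance $1/\theta$. For $\theta\ge64$,
$$
\mathbb P(|G_x-1|>1/4)\le1/4,\qquad \mathbb Ee^{2G_x/5}\le5/3,\qquad \mathbb Ee^{4G_x/5}\le5 .
$$
Chebyshev's inequality then gives $p\in\mathcal U_{1/2}\cap\mathcal L_3$ with probability $1-O(1/n)$, uniformly in $\theta$.

Let $\mathsf P$ be the law of the $N$ observations of $(X,Y)$, averaged over $p$ and $f$. Let $\mathsf D$ be their law in the reference model. The first coordinates have the same distribution under both. Given these coordinates, with state $x$ appearing $j_x$ times, the second coordinates have laws $\bigotimes_x\mathsf P_{j_x}$ and $\bigotimes_x\mathsf D_{j_x}$.

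The total variation distance between these two products is at most
$$
C\Big(\theta^{-4}\sum_x(j_x)_4\Big)^{1/2}.
$$
If every $j_x\le L$, this follows from Proposition 1, Pinsker's inequality, and the bound $\mathrm{KL}\le\chi^2$ applied to each factor. If some $j_x>L$, the expression exceeds $1$ for a suitable universal $C$.

Since $\mathbb E(j_x)_4=(N)_4\,\mathbb Ep_x^4\le24N^4/n^4$, Jensen's inequality gives
$$
\mathrm{TV}(\mathsf P,\mathsf D)\le C'\Big(\frac N{\theta n^{3/4}}\Big)^2 .
$$

The law $\mathsf D$ is invariant under exchanging the coordinates, so the two orientations of $\mathsf P$ are within distance $2\,\mathrm{TV}(\mathsf P,\mathsf D)$ of each other. For any rule, there are therefore an orientation and an admissible $p$ for which the error probability is at least
$$
\frac12-C'\Big(\frac N{\theta n^{3/4}}\Big)^2-O\Big(\frac1n\Big).
$$
This exceeds $\delta$ when $N\le ce^hn^{3/4}$, with $c=c(\delta)$ small and $n$ large. ∎
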